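# Random Fourier Features Are Rate-Optimal Time Encodings for Learning a Temporal Kernel from Noisy Poisson Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model sees time through an encoding, typically a bin index or a set of sinusoids. We determine how much a finite-precision encoding can reveal about the underlying continuous-time system. The data are noisy values of a Gaussian process at unit-rate Poisson times in $[0,n]$. The target is its stationary temporal kernel, of Sobolev smoothness $s>1/2$, under squared $L^2$ loss on a fixed range of lags. If each time stamp is separately replaced by one of $M$ symbols, the best minimax risk over all encodings, including those learned online, has order
$$(nM)^{-s/(s+1)}+n^{-2s/(2s+1)}.$$
One quantized random Fourier feature, redrawn for each pair of events, attains this rate. For fixed $M$, every rate-optimal encoding must correlate with sinusoids over a large set of frequencies, and a bounded bank of quantized sinusoids with fixed frequencies loses a power of $n$. With $J$ bins per unit time, the minimax risk is $J^{-2s}+n^{-2s/(2s+1)}$ up to a power of $\log n$. Thus one Fourier bit per event gives a polynomial rate, while no fixed bin width does.

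## 1 Introduction

Irregular time stamps must be converted into features before a neural network can use them. One option is to aggregate events into bins. Another is to evaluate sinusoids at the time stamps (Vaswani et al., 2017; Kazemi et al., 2019; Xu et al., 2019). Xu et al. (2021) argue for the second option. They model the signal by the product of a neural network kernel and an unknown temporal kernel, and represent the latter by random Fourier features. Their analysis shows that discretization changes the spectral density, and it bounds the error of approximating a kernel by random features.

These facts do not decide the comparison. An estimator could undo a change in the spectral density: under Poisson sampling, consistent estimation is possible even with no time stamps (Masry, 1980). An approximation bound also cannot exclude a better encoding of a different kind. To rank time encodings, one needs lower bounds against all estimators, and then against all encodings.

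We prove such bounds for the product-kernel Gaussian model with Poisson times and additive noise. A single real number can store a time stamp exactly, so we measure an encoding by the number of values it takes. Our contributions are the following.

- We find the optimal rate for learning the temporal kernel over all encodings that map each time stamp separately to $M$ symbols, uniformly in $M$. A quantized random Fourier feature attains it (Proposition 1 and Theorem 2).
- For fixed $M$, we show that Fourier structure is necessary for this rate, and that boundedly many quantized sinusoids with fixed frequencies do not suffice (Theorem 3 and Corollary 1).
- We determine the minimax risk of binning at every resolution, up to logarithmic factors. At a fixed resolution, error $\varepsilon$ requires a sample size exponential in a power of $1/\varepsilon$ (Theorem 1).

## 2 Notations and Background

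We write $\tilde g(\omega)=\int g(t)e^{-2\pi i\omega t}dt$ and $\|g\|_{H^s}^2=\int(1+\omega^2)^s|\tilde g(\omega)|^2d\omega$. Lebesgue measure is $|\cdot|$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the parameters $s,B,v$ below. Throughout, $n$ is an integer larger than such a constant.

### 2.1 The neural-temporal model and time encodings

Let $t_1<t_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, with $N$ events in $[0,n]$. Event $i$ has a feature $x_i$ and a value
$$y_i=f(x_i,t_i)+\epsilon_i .$$
The $x_i$ are i.i.d., the $\epsilon_i$ are i.i.d. standard normal, and $f$ is a centered Gaussian process with covariance $\Sigma(x,x')K(t-t')$. The times, features, noise and $f$ are independent.

The neural network kernel $\Sigma$ and the feature law are known. We assume $\Sigma(x,x)\le1$ and $v:=\mathbb E\,\Sigma(x_1,x_2)^2>0$. The case $\Sigma\equiv1$ is an ordinary time series. For fixed $s>1/2$ and $B>0$, the unknown temporal kernel belongs to
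$$\mathcal K=\{K:\ K\text{ is real, continuous and positive definite},\ \|K\|_{H^s}\le B\}.$$
For example, the stable second-order system studied by Xu et al. (2021) is covered for every $s<7/2$ and large enough $B$.

A **time encoding with $M$ symbols** is a sequence $\phi$ of measurable maps $\phi_i:\mathbb R\to\{0,\dots,M-1\}$. It replaces $t_i$ by $Z_i=\phi_i(t_i)$. The map $\phi_i$ may depend on $n$, on an independent random seed $U$, on $(x_i,y_i)$, and on the earlier records $(x_l,y_l,Z_l)_{l<i}$. Encodings can therefore be randomized and learned online. They have no access to the other raw time stamps.

The learner receives $U$ and the ordered list $(x_i,y_i,Z_i)_{i\le N}$. The risk of the encoding is
$$\mathcal R_n(\phi)=\inf_{\hat K}\ \sup_{K\in\mathcal K}\ \mathbb E\int_0^1\big(\hat K(t)-K(t)\big)^2dt .$$

### 2.2 The statistical cost of discretization

For an integer $J\ge1$, let $\mathcal R_n^{\rm bin}(J)$ be the same minimax risk when the learner receives the ordered list $(x_i,y_i,\lfloor Jt_i\rfloor)_{i\le N}$. This learner keeps the full bin index, every individual value, and the order within each bin.

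**Theorem 1.** *There is an exponent $C_s$, depending only on $s$, such that for all $J\ge1$,*
$$c\left(\frac{J^{-2s}}{(\log n)^{C_s}}+n^{-\frac{2s}{2s+1}}\right)\le \mathcal R_n^{\rm bin}(J)\le C\left(J^{-2s}+n^{-\frac{2s}{2s+1}}\right).$$

The proof is in Appendix A.2. The binned data follow a Gaussian mixture, so a lower bound must account for statistics of every order. We use two short-range kernels that differ in the sign of a term oscillating like $\cos(\Omega\log|t|)$. Dilating a cluster of nearby events by $e^{\pi/\Omega}$ reverses this sign for all its pairs at once. If the cluster straddles a bin edge, we dilate about that edge. Neither the order nor the bin indices change.

## 3 Methodology

The kernel depends on differences of time stamps, but each stamp is encoded separately. A useful encoding must therefore let the learner extract information about a difference from two symbols. Phases do this, because the difference of two phases is the phase of the difference. We turn this observation into an estimator and then prove its converse.

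### 3.1 A quantized random feature for the temporal kernel

By leaving symbols unused, we may assume $2\le M\le\lceil n^{1/(2s+1)}\rceil$. Set
$$W=(nM)^{\frac1{2s+2}},\qquad r=\lfloor M/2\rfloor,\qquad q=\lceil r/2\rceil,\qquad V=W/q .$$
Let $\Lambda(z)=\sum_{|k|\le r}\lambda_ke^{2\pi ikz}$, with $\lambda_k=1-|k|/(r+1)$, be the Fejér kernel. It is nonnegative, and $\sum_{a=0}^{M-1}\Lambda(z-a/M)=M$.

> **Algorithm 1: Quantized Fourier time encoding.** For $l=1,2,\dots$:
>
> 1. Draw $\omega_l$ from the Cauchy density $p(\omega)=V/(\pi(V^2+\omega^2))$, and draw $\beta_l$ uniformly from $[0,1]$.
> 2. Independently for $i=2l-1$ and $i=2l$, set $Z_i=a$ with probability $M^{-1}\Lambda(\omega_lt_i+\beta_l-a/M)$.

All the randomness, including the coins used for rounding, is part of the seed $U$.

**Example 1.** For $M=2$, the symbol is a stochastic rounding of $\cos2\pi(\omega_lt_i+\beta_l)$ to one bit. Given $\omega_l$ and the gap $\tau$ within the pair, the two bits agree with probability $\frac12+\frac14\cos(2\pi\omega_l\tau)$.

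**Proposition 1.** *For every $M\ge2$, the encoding in Algorithm 1 satisfies*
$$\mathcal R_n(\phi)\le C\left((nM)^{-\frac{s}{s+1}}+n^{-\frac{2s}{2s+1}}\right).$$

The estimator is a weighted average of the products $y_{2l-1}y_{2l}$. It is given explicitly in Appendix A.3.

### 3.2 Optimality among all time encodings

**Theorem 2.** *For every $M\ge2$ and every time encoding $\phi$ with $M$ symbols,*
$$\mathcal R_n(\phi)\ge c\left((nM)^{-\frac{s}{s+1}}+n^{-\frac{2s}{2s+1}}\right).$$
*The bound $cn^{-2s/(2s+1)}$ holds even if the learner receives the exact time stamps.*

The proof is in Appendix A.4. Together with Proposition 1, the theorem identifies the optimal rate with no logarithmic gap. In particular, training the encoder can improve on Algorithm 1 by at most a constant factor in worst-case risk.

### 3.3 Necessity of Fourier structure

Divide the time axis into *cells* of length $1/4$, and let $Q_i$ be the cell containing $t_i$. For a measurable set $F$ of frequencies, which may depend on $U$, define
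$$\rho_i=4\sum_{a=0}^{M-1}\ \sup_{I\subset Q_i}\ \operatorname*{ess\,sup}_{\omega\notin F}\left|\int_{I\cap\phi_i^{-1}(a)}e^{2\pi i\omega t}dt\right|,\qquad \bar\rho_F=\sup_{K\in\mathcal K}\frac1n\,\mathbb E\sum_{i\le N}\rho_i ,$$
where $I$ ranges over intervals. Both quantities lie in $[0,1]$. They measure how strongly the symbols correlate with sinusoids whose frequencies are outside $F$.

**Theorem 3.** *Let $\gamma=\min\{2s-1,1/3\}/(4s+4)$. For every time encoding with $M\ge2$ symbols and every $F$ with $|F|\le n^\gamma$,*
$$\mathcal R_n(\phi)\ge c\left(nM\big(\bar\rho_F^{\,1/3}+n^{-\gamma}\big)\right)^{-\frac s{s+1}} .$$

The proof is also in Appendix A.4. For fixed $M$, a rate-optimal encoding must have $\bar\rho_F$ bounded away from zero for every such $F$. Its symbols must correlate with sinusoids, and the frequencies involved cannot be confined to a set of measure $n^\gamma$.

**Corollary 1.** *Fix integers $m,A,M$. Let $\omega_1,\dots,\omega_m$ depend only on $n$ and $U$. Suppose each $\phi_i(t)$ is determined by which of at most $A$ arcs contains each phase $\omega_jt \bmod 1$. The partitions into arcs may vary with $i$ and $j$. Then*
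$$\mathcal R_n(\phi)\ge c\,n^{-\frac s{s+1}+\delta},$$
*where $\delta>0$ depends only on $s,m$, and the other constants may also depend on $m,A,M$.*

The proof is in Appendix A.5.

## 4 Related work

**Time encodings and random features.** Random Fourier features are due to Rahimi and Recht (2007). Xu et al. (2019, 2021) use them as time encodings, and Algorithm 1 of the latter paper redraws the frequencies for each mini-batch. Quantized features have been studied for approximating a given kernel (Zhang et al., 2019; Schellekens and Jacques, 2020; Li and Li, 2021). The one-bit stochastic rounding in Example 1 comes from that literature. Our kernel is unknown, and our lower bounds range over encodings of arbitrary form.

**Irregular sampling.** Shapiro and Silverman (1960) showed that Poisson sampling is alias-free. Masry (1978) analyzed spectral estimation with observed Poisson times, and Bardet and Bertrand (2008) treated other random times. Masry (1980) proved consistency when the Poisson times are unobserved. Our results concern the range between exact and absent time stamps, where we know of no earlier minimax rates for kernel learning.

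**Estimation under communication constraints.** The closest work in technique is Barnes, Han and Özgür (2020). The exponent in Theorem 2 also appears in their results on density estimation from quantized i.i.d. samples. We follow their strategy of bounding the trace of the Fisher information and applying the van Trees inequality. In our problem, the law of the encoded variables does not involve the parameter. The information lies in differences of separately encoded variables, coupled to dependent, unquantized values. This structure is what leads to Theorem 3.

## 5 Comparison of Results

| Time information per event | Minimax risk |
|---|---|
| Exact stamp | order $n^{-2s/(2s+1)}$ |
| Best encoding with $M$ symbols, or Algorithm 1 | order $(nM)^{-s/(s+1)}+n^{-2s/(2s+1)}$ |
| Fixed frequencies, as in Corollary 1 | at least $cn^{-s/(s+1)+\delta}$ |
| $J$ bins per unit time | $J^{-2s}+n^{-2s/(2s+1)}$, up to logarithms |

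To reach a small root mean squared error $\varepsilon$, Algorithm 1 needs
$$n\asymp\varepsilon^{-2-1/s}\max\{1,\varepsilon^{-1/s}/M\}.$$
Up to uniform constants, each extra bit halves the required data until the exact-stamp rate is reached. Binning with fixed $J$ needs $n\ge\exp(c_J\,\varepsilon^{-2/C_s})$.

## 6 Discussion

In this model, the preference for random Fourier time features over discretization has a minimax justification. Fourier features attain the best rate at every precision, and at fixed precision any competitor must share some of their structure.

**Scope and limitation.** The results concern estimation of a stationary kernel from Poisson samples, and do not address forecasting or gradient-based training. The lower bounds use the observation noise. Algorithm 1 uses the smoothness $s$. Encoders that jointly process several raw time stamps are outside Theorems 2 and 3. Corollary 1 does not cover frequencies that move during training, although Theorems 2 and 3 do. We have not determined the logarithmic factor in Theorem 1.

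## A Appendix

### A.1 Preliminaries

**Pair statistics.** Put $\Sigma_{ik}=\Sigma(x_i,x_k)$ and $P_{ik}=\Sigma_{ik}y_iy_k/v$ for $i\ne k$. Write $\mathbf t$ for all the times. Sobolev embedding gives $\|K\|_\infty\le C$. The Gaussian fourth-moment formula then gives, for disjoint pairs,
$$\begin{gathered}\mathbb E[P_{ik}\mid\mathbf t]=K(t_k-t_i),\qquad \mathbb E[P_{ik}^2\mid\mathbf t]\le C,\\ |\operatorname{Cov}(P_{ik},P_{i'k'}\mid\mathbf t)|\le C\max_{j\in\{i,k\},\,j'\in\{i',k'\}}K(t_j-t_{j'})^2 .\end{gathered}\tag{A.1}$$
For any fixed radius $R$, the function $K^*(t)=\sup_{|u-t|\le R}|K(u)|$ satisfies $\|K^*\|_2\le C_R$. This follows by applying Sobolev embedding on unit intervals and summing. We take $R$ to be a sufficiently large constant.

**Lemma A.1.** *Let $0<h\le1$. Suppose $g_t$ is supported in $[t-Ch,t+Ch]$, is bounded by $C/h$, and satisfies $\int g_tP=P(t)$ for all polynomials $P$ of degree at most $\lfloor s\rfloor$. Then $\int_0^1(\int g_tK-K(t))^2dt\le Ch^{2s}$ for $K\in\mathcal K$.*

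*Proof.* Write $K=K_1+K_2$, where $K_1$ contains the frequencies $|\omega|\le1/h$, and let $\nu=\lfloor s\rfloor+1$. Then $\|K_2\|_2+h^\nu\|K_1^{(\nu)}\|_2\le Ch^s$. By Taylor's formula, the error at $t$ is at most
$$|K_2(t)|+\frac Ch\int_{|u-t|\le Ch}\big(|K_2(u)|+h^\nu|K_1^{(\nu)}(u)|\big)du .$$
Young's inequality finishes the proof. ∎

**Auxiliary functions.** Call $G$ *Gevrey* if $|G^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. This class contains cutoff functions and is closed under products. Fix Gevrey functions $\chi,w$ with values in $[0,1]$ such that:

- $\chi$ is supported in $[1/2,1]$ and equals $1$ on $[5/8,7/8]$;
- $w=1$ on $(-\infty,1]$ and $w=0$ on $[2,\infty)$.

Keep $\nu=\lfloor s\rfloor+1$. The Matérn kernel with transform $(1+\omega^2)^{-\nu}$ is a polynomial in $|t|$ times $e^{-2\pi|t|}$. Multiply it by the self-convolution of a nonzero even Gevrey bump supported in $[-1/2,1/2]$, and call the product $k_0$. Then $k_0$ is supported in $[-1,1]$ and is Gevrey on $[0,\infty)$. Its transform is the convolution of $(1+\omega^2)^{-\nu}$ with a nonzero nonnegative Schwartz function, so
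$$c(1+\omega^2)^{-\nu}\le\tilde k_0(\omega)\le C(1+\omega^2)^{-\nu}.\tag{A.2}$$

### A.2 Proof for Theorem 1

**Upper bound.** Merge bins to width $h$, the smallest multiple of $1/J$ with $h\ge n^{-1/(2s+1)}$. For $1\le d\le 1/h+s+1$, let $S_{l,d}$ be the sum of $P_{ik}$ over $t_i$ in merged bin $l$ and $t_k$ in merged bin $l+d$. Let $\bar P_d$ be the average of $h^{-2}S_{l,d}$ over $0\le l<\lfloor n/(2h)\rfloor$. Then
$$\mathbb E\bar P_d=\int K(h(d+z))(1-|z|)_+dz .$$

By (A.1), $\mathbb ES_{l,d}^2\le Ch^2$. For each $l$, at most three of the sums $S_{l',d}$ share a bin with $S_{l,d}$. For the others, the conditional means given $\mathbf t$ are independent, so the covariance is at most $Ch^4K^*(h(l-l'))^2$ in absolute value. These terms sum over $l'$ to at most $Ch^3$. Hence $\operatorname{Var}\bar P_d\le C/(nh)$.

Convolution with $(1-|z|)_+$ is invertible on polynomials of degree at most $\lfloor s\rfloor$. Lagrange interpolation therefore gives bounded weights on the $\lfloor s\rfloor+1$ indices $d$ following $\lfloor t/h\rfloor$ that reproduce the value of any such polynomial at $t$. Estimate $K(t)$ by the corresponding combination of the $\bar P_d$. By Lemma A.1, the risk is at most $C(h^{2s}+1/(nh))\le Ch^{2s}$.

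**Lower bound.** The term $n^{-2s/(2s+1)}$ follows from the exact-stamp bound in Appendix A.4. We prove the other term.

*Step 1: two kernels.* Set
$$L=\lceil\log n\rceil,\quad h=\frac1{8JL},\quad\Omega=L^6,\quad a=c_0\Omega^{-2\nu},\quad b=\frac{c_0h^{s-1/2}}L,$$
where $c_0$ is a small constant. Define
$$K_\pm(t)=b\Big[k_0(t/h)\pm a\,\chi(|t|/h)\cos\big(\Omega\log(|t|/h)\big)\Big].$$
The transform of $\chi(|u|)\cos(\Omega\log|u|)$ is bounded by $C\Omega^{2\nu}(1+\omega^2)^{-\nu}$. By (A.2), both kernels are positive definite, and $\|K_\pm\|_{H^s}\le Cbh^{1/2-s}\le B$. Moreover,
$$\int_0^1(K_+-K_-)^2\ge ca^2b^2h\ge cJ^{-2s}L^{-C_s}.$$
By the two-point testing bound, it suffices to show that the two laws of the data have total variation distance $o(1)$, uniformly in $J$.

Condition on the features and the bin counts, whose law does not depend on $K$. Outside an event of probability at most $n/L!+e^{-cn}=o(1)$, each bin has at most $L$ events and $N\le2n$. Fix such counts. The times are then uniform on a product $\mathcal P$ of order simplices.

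*Step 2: clusters.* Merge the events and the bin edges into one increasing list. The counts determine its order, and $\mathcal P$ is the set on which all consecutive gaps are positive.

The density of the values is an integral over $\mathcal P$. For each gap $z$, insert the identity $1=w(z/h)+(1-w(z/h))$ into this integral, and expand. In each resulting term, call a gap *short* if it carries $w$, and *long* otherwise. A *cluster* is a maximal run joined by short gaps.

Since $2h(L+1)<1/J$, a cluster in a nonzero term contains at most one edge and at most $2L$ events. Distinct clusters are at least $h$ apart. As $K_\pm$ vanish outside $(-h,h)$, the Gaussian density factors over clusters.

Replace $K_+$ by $K_-$ in one cluster at a time. The difference of the densities becomes a sum of terms, each containing the difference of two Gaussian densities for one cluster and probability densities for the others. Only clusters with at least two events contribute.

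*Step 3: dilation.* Fix one such term. Anchor its cluster at its bin edge if it has one, and otherwise at its first event. Write its $d$ short gaps as $he^zu_1,\dots,he^zu_d$, where $u$ lies in the unit simplex and $1\le d\le2L$. Hold fixed $u$, the anchor, and all times outside the cluster.

The part of the Jacobian and weights that depends on $z$ is
$$\Phi(z)=e^{dz}\prod_{j=1}^dw(e^zu_j)\prod_{\ell}\big(1-w(A_\ell-e^zv_\ell)\big).$$
Here $\ell$ ranges over the at most two adjacent long gaps, and $A_\ell$ and $v_\ell\in[0,1]$ are fixed. The last factors vanish before those gaps close, so we may integrate over all $z\in\mathbb R$. On the support of $\Phi$ we have $e^z\le4L$.

For distinct events of the cluster, write $|t_i-t_k|=he^zv_{ik}$, with $0<v_{ik}\le1$. Let $E(z,\vartheta)$ have diagonal entries $b\Sigma_{ii}k_0(0)$ and off-diagonal entries
$$b\Sigma_{ik}\big[k_0(e^zv_{ik})+a\chi(e^zv_{ik})\cos(\vartheta+\Omega\log v_{ik})\big].$$
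Let $\Psi(z,\vartheta)$ be $\Phi(z)$ times the density of $N(0,\mathrm{Id}+E(z,\vartheta))$, viewed as an element of $L^1$. We must bound the $L^1$ norm of
$$\int_{\mathbb R}\big[\Psi(z,\Omega z)-\Psi(z,\Omega z+\pi)\big]dz.\tag{A.3}$$

*Step 4: derivatives.* We claim that, for $0\le j\le L$ and real $\vartheta$,
$$\|\partial_z^j\Psi(z,\vartheta)\|_1\le Cj!\,L^{4j}e^{dz}\,\mathbf 1\{z\in\operatorname{supp}\Phi\}.\tag{A.4}$$
Fix $z$ in the support. Replace each occurrence of $w,\chi,k_0$ by its Taylor polynomial of degree $L$ at the current argument. This preserves the first $L$ derivatives of $\Psi$ at $z$.

Now move $z$ within a complex disc of radius $L^{-4}$. Each argument moves by at most $8L^{-3}$. By the Gevrey bound, each Taylor polynomial moves by at most
$$\sum_{j=1}^LC^{j+1}j!\,(8L^{-3})^j\le CL^{-2}.$$
The modified $\Phi$ is therefore bounded on the disc by $Ce^{dz}$. The modified $E$ is complex symmetric, with Frobenius norm at most $CLb\le1/10$ when $c_0$ is small.

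For such matrices, the Gaussian density is a holomorphic $L^1$-valued function of $E$. Write $(\mathrm{Id}+E)^{-1}=G_1+iG_2$ with $G_1,G_2$ real. The $L^1$ norm of the density is $\prod_j(1+\mu_j^2)^{1/4}\le2$, where the $\mu_j$ are the eigenvalues of $G_1^{-1/2}G_2G_1^{-1/2}$. Cauchy's estimate proves (A.4).

*Step 5: cancellation.* Expand $\Psi(z,\vartheta)-\Psi(z,\vartheta+\pi)$ in its absolutely convergent Fourier series in $\vartheta$. Only odd modes $k$ occur. In (A.3), integrate each mode by parts $L$ times against $e^{ik\Omega z}$. By (A.4) there are no boundary terms, and the norm of (A.3) is at most
$$C\sum_{k\ne0}\frac{L!\,L^{4L}}{(|k|\Omega)^L}\int_{\operatorname{supp}\Phi}e^{dz}dz\le CL^{-L}\int_{\operatorname{supp}\Phi}e^{dz}dz .$$

Integrate over the remaining variables, and sum over all terms in which the changed cluster is the same run of the list. The weights of the gaps neither inside nor adjacent to this run sum to at most one. The integration region lies in the closure of $\mathcal P$. After division by the volume of $\mathcal P$, the run therefore contributes at most $CL^{-L}$.

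There are at most $3(2n)^2$ eligible runs. The conditional total variation distance is thus at most $Cn^2L^{-L}=o(1)$. ∎

### A.3 Proof for Proposition 1

After the reduction of $M$ in Section 3.1, we have $M\le2W$ and $M/6\le q\le M/2$. Hence $V\ge1$. It suffices to prove the risk bound $CW^{-2s}$.

*Step 1: the difference of two symbols.* Put $\tau_l=t_{2l}-t_{2l-1}$ and $D_l=Z_{2l}-Z_{2l-1}\bmod M$. Averaging over $\beta_l$ gives
$$\Pr(D_l=d\mid\mathbf t,\omega_l)=\frac1M\sum_{|k|\le r}\lambda_k^2e^{2\pi ik(\omega_l\tau_l-d/M)}.\tag{A.5}$$
Consequently, for $1\le k\le q$,
$$\mathbb E[\cos(2\pi kD_l/M)\mid\mathbf t,\omega_l]=\alpha_k\cos(2\pi k\omega_l\tau_l).$$
Here $\alpha_k=\lambda_k^2\ge1/4$ if $M\ge3$, and $\alpha_1=1/2$ if $M=2$.

If $|\omega_l|\ge1$, then $\omega_l\tau_l\bmod1$ has conditional density at most $2$, because $\tau_l$ is standard exponential. In that case (A.5) gives
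$$\Pr(D_l=d\mid\omega_l)\le2/M.\tag{A.6}$$

*Step 2: importance weights.* Call $k\in\{1,\dots,q\}$ *active* at $\omega$ if $k=1$ or $|\omega|\ge1$. The active frequencies $k\omega_l$ have intensity
$$\bar p(\eta)=\sum_{k=1}^q\frac{p(\eta/k)}k\,\mathbf 1\{k=1\text{ or }|\eta|\ge k\}\ \ge\ \frac c{V(1+\eta^2/W^2)}.\tag{A.7}$$
To check the inequality, let $k_*=\min\{q,\max\{1,\lfloor|\eta|/V\rfloor\}\}$. Every integer $k\in[k_*/2,k_*]$ contributes and satisfies $|\eta|/(kV)\le\max\{4,2|\eta|/W\}$. The reciprocals of these integers sum to at least $1/2$.

Choose $\psi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For $t\in[0,1]$, set
$$g_t(u)=e^{|u|}\,W\psi\big(W(|u|-t)\big).$$
This function is smooth, even and supported in $[-2,2]$. Since $\|g_t\|_1\le C$ and $\|g_t''\|_1\le CW^2$, we have $|\tilde g_t(\eta)|\le C/(1+\eta^2/W^2)$. Define
$$G_l(t)=\sum_{k\text{ active at }\omega_l}\frac{\tilde g_t(k\omega_l)}{\alpha_k\,\bar p(k\omega_l)}\cos(2\pi kD_l/M).$$
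Fourier inversion gives $\mathbb E[G_l(t)\mid\mathbf t]=g_t(\tau_l)$.

By (A.7), every coefficient of $G_l(t)$ is bounded by $CV$. If $|\omega_l|<1$, there is only one term. Otherwise we use (A.6) and the orthogonality of the cosines on $\mathbb Z/M\mathbb Z$. Together these cases give
$$\mathbb EG_l(t)^2\le CqV^2\le CW^2/M .$$

*Step 3: the estimator.* With $n'=\lfloor n/4\rfloor$, set
$$\hat K(t)=\frac1{n'}\sum_{l\le n'}P_{2l-1,2l}\,G_l(t).$$
If $N<2n'$, the learner outputs zero instead. This adds at most $Ce^{-cn}$ to the risk, so we may analyze the displayed formula on the infinite sequence.

The mean of $\hat K(t)$ is $\int K(u)W\psi(W(u-t))du$. By Lemma A.1, the integrated squared bias is at most $CW^{-2s}$.

Given $\mathbf t$, the $G_l$ are independent of one another and of the features and values. Each summand therefore has second moment at most $CW^2/M$. For $l<l'$, independence of the gaps and (A.1) bound the covariance of two summands by
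$$C\,\mathbb E K^*(t_{2l'-1}-t_{2l})^2 .$$
The sum over $l'$ is at most $C\|K^*\|_2^2$, since the Poisson process has unit intensity. Hence $\operatorname{Var}\hat K(t)\le CW^2/(nM)=CW^{-2s}$. ∎

### A.4 Proofs for Theorems 2 and 3

We use the following form of the van Trees inequality (Gill and Levit, 1995). Suppose $\theta\in[-a,a]^d$ has independent coordinates with density $a^{-1}\cos^2(\pi\theta_j/(2a))$. In a model with smooth likelihood and Fisher information matrix $\mathcal I(\theta)$, every estimator satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+\pi^2d/a^2}.\tag{A.8}$$
Our likelihoods are integrals of nondegenerate Gaussian densities over sets that do not depend on $\theta$. They are smooth, and each observed score is the conditional expectation of the complete-data score.

*Step 1: a parametric family.* For an integer $W\ge2$ and $W\le j<2W$, let $e_j(u)=\chi(|u|)\cos(8\pi ju)$. Rapid decay of $\tilde\chi$ and orthogonality of the cosines give
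$$\sum_j|\tilde e_j(\omega)|\le C(1+\omega^2/W^2)^{-\nu},\qquad\sum_j|\langle e_j,g\rangle|^2\le C\|g\|_2^2.\tag{A.9}$$
Set
$$K_\theta(u)=c_1W^{1/2-s}k_0(Wu)+\sum_j\theta_je_j(u),\qquad|\theta_j|\le a:=c_2W^{-s-1/2}.$$
Choose $c_1$ small and then $c_2/c_1$ small. By (A.2) and (A.9),
$$0\le\tilde K_\theta(\omega)\le Cc_1W^{-s-1/2}(1+\omega^2/W^2)^{-\nu},$$
so $K_\theta\in\mathcal K$. These kernels are supported in $[-1,1]$ and bounded by $\kappa:=CW^{1/2-s}$. Projection onto the cosines on $[5/8,7/8]$ turns any $\hat K$ into an estimator satisfying $|\hat\theta-\theta|^2\le8\int_0^1(\hat K-K_\theta)^2$.

Since $\sum_j\int_F|\tilde e_j|\le Cn^\gamma$, we can choose a set $\mathcal A=\mathcal A(U)$ of $\lceil W/2\rceil$ indices such that
$$\int_F|\tilde e_j|\le Cn^\gamma/W\qquad(j\in\mathcal A).\tag{A.10}$$
Let $\mathcal I_{\mathcal A}$ be the Fisher information for these coordinates, given $U$.

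*Step 2: independent blocks.* Reveal the features and the number of events in every cell. This can only help the learner. Split the events into blocks wherever at least four consecutive cells are empty. Given the revealed information, the times and values in different blocks are independent.

Let $b_i$ be the size of the block containing event $i$. A block cannot cross an empty unit interval with integer endpoints. The distances to the nearest such intervals have geometric tails, so for every fixed $\ell$,
$$\mathbb E\sum_{i\le N}b_i^\ell\le C_\ell\, n.\tag{A.11}$$

Consider a block of size $b$, with value vector $y$ and conditional covariance $\Gamma=\mathrm{Id}+(\Sigma_{ik}K_\theta(t_i-t_k))_{ik}$. By the Schur product theorem, $\Gamma\succeq\mathrm{Id}$. The complete-data score for $\theta_j$ is
$$\sum_{i<k}e_j(t_k-t_i)A_{ik},\qquad A_{ik}=\Sigma_{ik}\big(\Gamma^{-1}yy^\top\Gamma^{-1}-\Gamma^{-1}\big)_{ik}.$$
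Only pairs in different cells contribute. Put $X=b+|y|^2$, so that $|A_{ik}|\le X$. Given the times, the $\ell$-th moment of $X$ is at most $C_\ell b^\ell$. Thus, even with exact stamps,
$$\mathbb E\operatorname{tr}\mathcal I_{\mathcal A}\le CnW.\tag{A.12}$$

For encoded stamps, let $\mathcal G_{ik}$ consist of $U$, the revealed information, the records of earlier blocks, the vector $y$, and all times in the block except $t_i,t_k$. By induction over the events, every record in the block is determined by $(\mathcal G_{ik},Z_i,Z_k)$. The chain rule for Fisher information over blocks, followed by the Cauchy–Schwarz and Jensen inequalities, gives
$$\mathbb E\operatorname{tr}\mathcal I_{\mathcal A}\le\mathbb E\sum_{i<k}b_i^2\,T_{ik},\qquad T_{ik}=\sum_{j\in\mathcal A}\Big(\mathbb E\big[e_j(t_k-t_i)A_{ik}\mid\mathcal G_{ik},Z_i,Z_k\big]\Big)^2.\tag{A.13}$$
The first sum is over pairs in the same block and in different cells.

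*Step 3: the information in one pair.* Given $\mathcal G_{ik}$, the pair $(t_i,t_k)$ ranges over a rectangle $I\times I'$. Each side is bounded by neighboring events in the same cell or by the ends of that cell. The conditional density is proportional to the Gaussian likelihood of $y$. We claim that
$$\mathbb E[T_{ik}\mid\mathcal G_{ik}]\le\frac{CMX^C}{|I||I'|}(\rho_i+\zeta),\qquad\zeta:=W^{1-2s}+\frac{n^{2\gamma}}W.\tag{A.14}$$

First suppose $\kappa X^2>1$. Since $s>1/2$, we can fix $\ell$ with $W\kappa^\ell\le C\kappa^2$. Then $T_{ik}\le WX^2\le C\kappa^2X^{2+2\ell}$, which implies (A.14).

Now suppose $\kappa X^2\le1$. We have $\|\Gamma^{-1}-\mathrm{Id}\|\le b\kappa$ and $0\le\log\det\Gamma\le b\kappa$. Uniformly on $I\times I'$, the likelihood is therefore the standard normal density times $e^{O(\kappa X^2)}$, and
$$A_{ik}=\Sigma_{ik}y_iy_k+O(\kappa X^2).$$

The map $\phi_i$ is determined by $\mathcal G_{ik}$, and $\phi_k$ is determined by $(\mathcal G_{ik},Z_i)$. The two symbols thus restrict the times to a product $S\times S'$, where
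$$S=I\cap\phi_i^{-1}(Z_i),\qquad S'=I'\cap\phi_k^{-1}(Z_k).$$
This outcome has conditional probability at most $C|S||S'|/(|I||I'|)$.

Let $g$ be the density of $t_k-t_i$ under the uniform law on $S\times S'$. The conditional expectation in (A.13) equals
$$\langle e_j,\ \Sigma_{ik}y_iy_k\,g+g_1\rangle,$$
where $g_1$ does not depend on $j$ and $|g_1|\le C\kappa X^3g$. Also,
$$|\tilde g|=\frac{|\widetilde{\mathbf 1_S}|}{|S|}\cdot\frac{|\widetilde{\mathbf 1_{S'}}|}{|S'|}\le1 .$$
Put $\sigma_S=\operatorname*{ess\,sup}_{\omega\notin F}|\widetilde{\mathbf 1_S}(\omega)|/|S|\le1$. Plancherel's identity gives
$$\|g\|_2^2\le\frac1{|S'|},\qquad\int_{F^c}|\tilde g|^2\le\frac{\sigma_S}{|S'|}.$$
Apply (A.9) to $g_1$ and to the part of $g$ with frequencies outside $F$. Apply (A.10) to the part with frequencies in $F$. This yields
$$T_{ik}\le CX^6\left(\frac{\sigma_S+\kappa^2}{|S'|}+\frac{n^{2\gamma}}W\right).$$

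Now average over the symbols. For each $S$ there are at most $M$ sets $S'$. Moreover, $\sum_S|S|\sigma_S\le\rho_i$ and $\sum_S|S|\le1$. This proves (A.14).

*Step 4: summation.* Given the counts, $|I|$ and $|I'|$ are independent. If the cell of $t_i$ contains $d\ge2$ events, then $4|I|$ has law $\mathrm{Beta}(2,d-1)$. If $d=1$, then $4|I|=1$. In both cases the conditional mean of $|I|^{-3/2}$ is at most $Cd^2$.

Let $H_i=\sum_kb_i^2X^C/(|I||I'|)$, with $k$ ranging as in (A.13). The preceding estimate, the moment bounds on $X$, and (A.11) give $\mathbb E\sum_iH_i^{3/2}\le Cn$. Hölder's inequality and $\rho_i^3\le\rho_i$ now give
$$\mathbb E\operatorname{tr}\mathcal I_{\mathcal A}\le CM\,\mathbb E\sum_i(\rho_i+\zeta)H_i\le CnM\big(\bar\rho_F^{\,1/3}+\zeta\big).\tag{A.15}$$

*Step 5: conclusion.* Put the product prior of (A.8) on all $W$ coordinates. This prior does not depend on $U$. Apply (A.8) conditionally on $U$ and the coordinates outside $\mathcal A$, and average using Jensen's inequality. We obtain
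$$\mathcal R_n(\phi)\ge\frac{cW^2}{\mathbb E\operatorname{tr}\mathcal I_{\mathcal A}+W^{2s+2}}.\tag{A.16}$$

Take
$$W=\Big\lceil\big(nM(\bar\rho_F^{\,1/3}+n^{-\gamma})\big)^{1/(2s+2)}\Big\rceil .$$
Then $W\ge n^{1/(4s+4)}$, and the choice of $\gamma$ gives $\zeta\le2n^{-\gamma}$. By (A.15) and (A.16), the risk is at least $cW^{-2s}$. This proves Theorem 3.

Taking $F=\varnothing$ and using $\bar\rho_F\le1$ gives the first term of Theorem 2. Inequality (A.16) also holds for a learner with exact stamps. Combining it with (A.12) at $W=\lceil n^{1/(2s+1)}\rceil$ gives the second term and the exact-stamp assertion. ∎

### A.5 Proof for Corollary 1

Constants may now depend on $m,A,M$. For an integer $H\ge1$, let
$$\Xi=\Big\{\sum_{j\le m}k_j\omega_j:\ k_j\in\mathbb Z,\ |k_j|\le H\Big\},$$
and let $F$ be the set of points within distance $H^{m+1}$ of $\Xi$. Then $|F|\le CH^{2m+1}$.

The indicator of each set $\phi_i^{-1}(a)$ is a sum of at most $A^m$ products $\prod_j\mathbf 1\{\omega_jt\in\text{an arc}\}$. We examine the factors on one cell.

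- If $|\omega_j|\le1$, the factor is the indicator of at most two intervals.
- If $|\omega_j|>1$, replace the arc indicator by its Fejér mean of degree $H$. This has values in $[0,1]$ and Fourier coefficients bounded by one. Its $L^1$ error on the circle, and hence on the cell, is at most $CH^{-1/2}$.

Up to $L^1$ error $CH^{-1/2}$, each product is thus a trigonometric polynomial with frequencies in $\Xi$, restricted to at most $2^m$ intervals. The absolute values of its coefficients sum to at most $(2H+1)^m$. For $\omega\notin F$, its integral against $e^{2\pi i\omega t}$ over any subinterval is at most $C(2H+1)^m/H^{m+1}\le C/H$.

It follows that $\bar\rho_F\le CH^{-1/2}$. Take $H=\lfloor cn^{\gamma/(2m+1)}\rfloor$, so that $|F|\le n^\gamma$. Theorem 3 gives the claim with
$$\delta=\frac{s\gamma}{6(2m+1)(s+1)}.\qquad∎$$
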